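\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}
\def\BB{\mathbb B}\def\W{\mathscr W}\def\L{\mathscr L}\def\F{\mathscr F}
\def\d{\mathrm d}\def\e{\mathrm e}\def\Id{\mathrm{Id}}
\def\dd{\delta}\def\si{\sigma}\def\vs{\varsigma}\def\8{\infty}
\def\<{\langle}\def\>{\rangle}\def\Eb{\mathbb E_\beta}

\title{\bf Hidden memory in discretely observed path-distribution dependent
stochastic differential equations:\\ the failure of local asymptotic mixed normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
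An elliptic path-distribution dependent stochastic differential equation is
observed at $n$ equally spaced times in a fixed interval, so the window which
drives its coefficients is never seen. For coefficients that are Lipschitz in
the uniform norm, we construct a least squares estimator of the diffusion
parameter with rate $n^{-1/2}$, whereas linear interpolation of the window can
lose a factor $\sqrt{\log n}$. We then expand the exact likelihood ratio and
obtain a necessary and sufficient condition for local asymptotic mixed
normality with the classical information. This property fails when the
volatility depends on the running maximum. In that case we identify the limit
experiment, in which every excursion below the maximum carries a hidden
functional of a Bessel process, and we determine the local minimax risk. It is
strictly larger than the classical bound.
\end{abstract}

\section{Introduction}
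Stochastic differential equations (SDEs) whose coefficients involve the past
of the solution, and possibly its law, describe systems with memory and
mean-field interaction. A volatility depending on the running maximum of a
price is a typical instance; see, e.g., \cite{CR}. The parameters of such
models have to be estimated from values on a time grid. This raises a
difficulty with no Markovian counterpart: the state of the equation is a piece
of path, and it is not observed even at the grid times.

For elliptic Markov diffusions observed $n$ times in a fixed interval, the
theory is classical. A parameter of the diffusion coefficient is estimable at
rate $n^{-1/2}$ by Gaussian contrasts \cite{GJ}. The model has the property of
local asymptotic mixed normality (LAMN for short) \cite{Do,Go}, so these
estimators are efficient \cite{Je}. LAMN survives several kinds of incomplete
observation, such as integrated \cite{GG} and nonsynchronous \cite{Og} data.

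For equations with memory, likelihood theory has been developed for drift
parameters under continuous observation; see, e.g., \cite{BP,GK}. Ren and Wu
\cite{RW,RW2} studied discrete-time least squares estimators (LSEs) of a drift
parameter in
\begin{equation}\label{rw}
\d X(t)=b(X_t,\L_{X_t},\theta)\d t+\varepsilon\,\si(X_t,\L_{X_t})\d B(t)
\end{equation}
as $\varepsilon\to0$. Here $X_t=(X(t+s))_{-r_0\le s\le0}$ is the window
process, $\L_{X_t}$ is its law, and the coefficients are Lipschitz in the
uniform norm. They point out that the window is unavailable
\cite[Remark 2.2]{RW} and replace it by a linear interpolation. Nemoto and
Shimizu \cite{NS} estimated diffusion parameters as well, again for small
noise, when the memory is a linear functional of the window. The limit laws in
these works are Gaussian and show no trace of the unobserved part of the path.

We ask what is really lost by not observing the window. We keep the noise
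level fixed and let $\si$ depend on $\theta$. In this regime the fluctuations
of the path between observations are as large as the statistical error. There
are three answers.
\begin{itemize}
\item \emph{The rate is not lost} (Theorem \ref{th1}). For all Lipschitz
memories, averaging over Brownian bridges gives an LSE with rate $n^{-1/2}$.
Linear interpolation may miss this rate.
\item \emph{The likelihood acquires an extra factor} (Theorem \ref{th2}). It is
the posterior Laplace transform of one hidden vector $J_n$. LAMN holds with the
classical information if and only if $J_n$ is negligible.
\item \emph{The factor need not be Gaussian} (Theorem \ref{th3}). If the
volatility depends on the running maximum, then, apart from an explicit
degenerate case, the log-likelihood is not even asymptotically quadratic. We
find the limit experiment and the exact local minimax risk.
\end{itemize}
For example, the efficiency theory of diffusions is false for the uniformly
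elliptic scale model
$\d X(t)=\theta\,(2+\tanh\max_{s\le t}X(s))\d B(t)$. To our knowledge, this
phenomenon has not been observed before.

The proofs use no transition densities. Their core is a coupling under which
the data and the unobserved bridges follow an explicit conditionally Gaussian
recursion, up to a vanishing total variation error. Several ideas come from
elsewhere. Bridge imputation is standard in simulation-based inference
\cite{RS}, and local asymptotics under loss of information goes back to
\cite{LY88}. Freezing a coefficient near the terminal time is the device of
\cite{FP}, which we iterate over dyadic scales. The use of Riemannian geometry
to remove L\'evy areas appears in \cite{CMT}. The Bessel limit for the
discretisation error of the Brownian maximum is due to Asmussen, Glynn and
Pitman \cite{AGP}, and we rely on its conditional version by Ivanovs and
Podolskij \cite{IP}. In those two papers the maximum does not act on the
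dynamics.

Section \ref{sec2} contains the framework and the construction of the LSE.
Section \ref{sec3} establishes its rate, Section \ref{sec4} expands the
likelihood, and Section \ref{sec5} treats the running maximum. The letter $c$
denotes positive constants, not necessarily equal, which do not depend on $n$.

\section{Preliminaries}\label{sec2}
For matrices, $A^*$ is the transpose, $\<A,A'\>=\mathrm{tr}(A^*A')$, and
$\|\cdot\|$ is the associated norm. Let $\Theta\subset\R^p$ be open, bounded
and convex, and let $\theta_0\in\Theta$ be the true value. Let $\W$ be the space
of continuous paths $x:[0,1]\to\R^d$ with $x(0)=x_0$, with the uniform
distance. Write $x^t=x(\cdot\wedge t)$, and let $\omega(x,\cdot)$ be the modulus
of continuity of $x$. For an $(\F_t)$-Brownian motion $B$, consider
\begin{equation}\label{sde}
\d X(t)=b(t,X,\theta)\d t+\si(t,X,\theta)\d B(t),\qquad t\in[0,1],\quad X(0)=x_0 .
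\end{equation}
This form includes dependence on the law; see Remark \ref{r1}. Put
$a=\si\si^*$, $\dd=1/n$, $t_k=k\dd$ and $\triangle_kX=X(t_{k+1})-X(t_k)$. Unless
indicated otherwise, $k$ runs from $0$ to $n-1$. We identify the data
$(X(t_k))_{k\le n}$ with their linear interpolation $\hat X$, whose law is
denoted by $P^n_\theta$. We assume throughout:
\begin{enumerate}
\item[({\bf A1})] Each $f\in\{b,\si\}$ is bounded and, for some $L$ and all
$\theta,\theta'\in\bar\Theta$,
\begin{align*}
\|f(t,x,\theta)-f(t,y,\theta')\|&\le L\{\|x^t-y^t\|_\8+|\theta-\theta'|\},\\
\|f(t,x,\theta)-f(s,x,\theta)\|&\le L\{|t-s|^{1/3}+\omega(x,|t-s|)\}.
\end{align*}
\item[({\bf A2})] $a\ge\lambda\,\Id$ for some $\lambda>0$.
\item[({\bf A3})] $\nabla_\theta a$ exists and is continuous on
$[0,1]\times\W\times\bar\Theta$.
\end{enumerate}
The law of $X$ depends only on $(b,a)$, so we take $\si=a^{1/2}$. For the
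likelihood expansion we also need a derivative with respect to the present
value, but none with respect to the past.
\begin{enumerate}
\item[({\bf B})] There is a bounded continuous function
$\partial a(t,x)=\partial a(t,x^t)$, whose values are linear maps from $\R^d$ to
symmetric matrices, such that for every sequence $\theta_n\to\theta_0$,
\[
n\sum_k\int_{t_k}^{t_{k+1}}\E_{\theta_n}\big\|a(t,X,\theta_0)-a(t,X^{t_k},\theta_0)
-\partial a(t,X)[X(t)-X(t_k)]\big\|^2\d t\to0 .
\]
\end{enumerate}
The \emph{classical information} is the random matrix
\[
I^{ij}=\frac12\int_0^1\mathrm{tr}\big(a^{-1}(\partial_{\theta_i}a)\,a^{-1}(\partial_{\theta_j}a)\big)(t,X,\theta_0)\d t .
\]

We write $\zeta=O_*(r)$ if $\zeta/r$ is bounded in every $L^q$, $q<\8$, and
$\zeta=o_*(r)$ if $\zeta/r\to0$ in every $L^q$. Both are uniform in $\theta$ and
in time indices. A maximum of $n$ variables of size $O_*(r)$ is
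$O_*(r\dd^{-\epsilon})$ for each $\epsilon>0$. In particular
$\omega(X,\dd)=O_*(\dd^{1/3})$. The laws of $X$, $\theta\in\bar\Theta$, are
tight. Hence a bounded continuous function of $(t,X,\theta)$ changes by $o_*(1)$
when its arguments change by $o_*(1)$. We use three standard facts.
\begin{enumerate}
\item[({\bf F1})] If $Y$ is Gaussian in $\W$, $\sup_t\E|Y(t)-\E Y(t)|^2\le v$, and
$F$ is $1$-Lipschitz, then $\P(|F(Y)-\E F(Y)|>r)\le2\e^{-r^2/(2v)}$; see \cite{Le}.
\item[({\bf F2})] If $Y$ is a Gaussian process on $[s,s']$ with independent
increments, $Y(s)=0$, and $Y(t)$ has covariance $\Sigma(t)$, then
$Y(\cdot)+\Sigma(\cdot)\Sigma(s')^{-1}(z-Y(s'))$ has the law of $Y$ given $Y(s')=z$.
\item[({\bf F3})] The Hellinger distance, given by
$d_H^2(P,P')=\int(\sqrt{\d P}-\sqrt{\d P'})^2$, satisfies
$d_{TV}\le d_H\le\sqrt{2d_{TV}}$. It is contracted by Markov kernels and is
weakly lower semicontinuous, and $d_H^2$ is convex. If the eigenvalues of $C,C'$
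lie in a fixed compact subset of $(0,\8)$, then
$d_H^2(N(m,rC),N(m',rC'))\le c\{|m-m'|^2/r+\|C-C'\|^2\}$.
\end{enumerate}

We now complete the data. Let $\beta=(\beta_k)$ be continuous paths from $[0,1]$
to $\R^d$ which vanish at both ends, and set
\begin{equation}\label{Z}
Z^\theta(\hat x,\beta)(t_k+\dd u)=\hat x(t_k+\dd u)+\sqrt\dd\,\si(t_k,\hat x,\theta)\beta_k(u),\qquad u\in[0,1].
\end{equation}
Let $\BB$ be the law of the standard Brownian bridge. The symbol $\Eb$ means
integration in $\beta$ against $\BB^{\otimes n}$, everything else being fixed. Put
\[
A_k(x,\theta)=\frac1\dd\int_{t_k}^{t_{k+1}}a(t,x^{t_k},\theta)\d t,\qquad
\bar a_k(\theta)=\Eb A_k(Z^\theta(\hat X,\beta),\theta).
\]
Thus $\bar a_k(\theta)$ is a known function of $\theta$ and $X(t_0),\dots,X(t_k)$.
The LSE $\hat\theta_n$ is a measurable minimiser over $\bar\Theta$ of the contrast
\[
\Psi_n(\theta)=\dd\sum_{k=1}^n\Big\|\sum_{j<k}\big\{\triangle_jX(\triangle_jX)^*-\dd\,\bar a_j(\theta)\big\}\Big\|^2 .
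\]

\begin{rem}\label{r1}
Consider \eqref{rw} with $\varepsilon$ fixed, a Lipschitz initial segment, and
bounded coefficients which are Lipschitz in the window, in the law (for the
Wasserstein distance $\mathbb W_2$) and in $\theta$. We allow $\si$ to depend on
$\theta$. The law $\mu_t^\theta$ of $X_t$ is Lipschitz in $\theta$ by Gronwall's
inequality, and $\frac13$-H\"older in $t$ by the bound on $\omega(X,\cdot)$.
Inserting $\mu_t^\theta$ in the coefficients gives \eqref{sde} with ({\bf A1}).
The other assumptions refer to the resulting coefficients. Note that $a$ may
depend on a drift parameter through $\mu^\theta_t$.
\end{rem}

\begin{rem}\label{r2}
Suppose that $a(t,x,\theta_0)$ is a function of $t$ and the window $x_t$ with a
bounded, jointly continuous Fr\'echet derivative $\nu_{t,x}$, which is a measure
on $[-r_0,0]$. Then ({\bf B}) holds with $\partial a(t,x)=\nu_{t,x}(\{0\})$. Indeed,
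the remainder is at most $O_*(\sqrt\dd)\{o_*(1)+|\nu_{t,X}|([-\dd,0))\}$, and
$|\nu_{t,x}|([-\dd,0))\downarrow0$ uniformly on compact sets by Dini's theorem.
The running maximum is not differentiable, but it satisfies ({\bf B}) too; see
Section \ref{sec5}.
\end{rem}

\section{The rate of convergence of LSE}\label{sec3}
Our first result does not use ({\bf B}).

\begin{thm}\label{th1}
Let {\rm({\bf A1})--({\bf A3})} hold. Assume that, almost surely under $\theta_0$,
$I$ is invertible and $a(\cdot,X,\theta)\not\equiv a(\cdot,X,\theta_0)$ for all
$\theta\in\bar\Theta\setminus\{\theta_0\}$. Then $\sqrt n(\hat\theta_n-\theta_0)$ is
bounded in probability.
\end{thm}

The next example shows what can happen without the bridges.

\begin{exa}
Let $d=1$, $b=0$, $\Theta=(\frac12,2)$, $\theta_0=1$ and
$a(t,x,\theta)=\theta(1+F(x^t))$, where $\varrho(r)=\sqrt{r\log(1/r)}$ and
\[
F(x)=\sup_{0<r\le r_1}(\varrho(r)-K(x,r))^+,\qquad
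K(x,r)=\inf_g\{2\|x-g\|_\8+r\,\mathrm{Lip}(g)\}.
\]
Then $F$ is $2$-Lipschitz, $0\le F\le1$, and
$\omega(x,r)\le K(x,r)\le r\,\mathrm{Lip}(x)$. Theorem \ref{th1} applies. Stopping
and interpolation do not increase $K$, so $F(\hat X^{t_k})\ge F(X^t)$ for $t\ge t_k$.

The process $X$ is a Brownian motion run at a speed in $[1,2]$. L\'evy's modulus
of continuity therefore gives two facts. First, if $r_1$ is small, then with
probability at least $\frac12$ we have $F(X^t)=0$ for all $t\ge\frac12$. Second,
$\mathrm{Lip}(\hat X)\le3\varrho(\dd)/\dd$ for large $n$, so the choice $r=\dd/36$
yields $F(\hat X^{t_k})\ge\varrho(\dd)/12$. On the above event, the Gaussian
contrast estimator based on the interpolated window satisfies
\[
\sum_k\frac{(\triangle_kX)^2}{1+F(\hat X^{t_k})}
=\sum_k\int_{t_k}^{t_{k+1}}\frac{1+F(X^t)}{1+F(\hat X^{t_k})}\d t+O_\P(\sqrt\dd)
\le1-c\sqrt{\frac{\log n}n}+O_\P(\sqrt\dd).
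\]
Hence it is not $\sqrt n$-consistent.
\end{exa}

Theorem \ref{th1} rests on the following reconstruction bound, which contains
no logarithm.

\begin{lem}\label{rec}
For every $\theta$ and every $1$-Lipschitz $F:\W\to\R$,
\[
\E_\theta\big|F(X)-\Eb F(Z^\theta(\hat X,\beta))\big|^2\le c\,\dd .
\]
\end{lem}

\begin{proof}
We omit $\theta$. Define $Y$ one cell at a time. Let $Y(0)=x_0$, let
$\mathscr G_k$ be generated by $Y(t_0),\dots,Y(t_k)$, and on $[t_k,t_{k+1})$ put
\[
\d Y(t)=\bar b(t)\d t+\bar\si(t)\d B(t),\qquad
\bar f(t)=\E[f(t,Y^{t_k})\,|\,\mathscr G_k],\quad f\in\{b,\si\}.
\]
Given the past, the piece of $Y$ on this cell is Gaussian, and its law depends
only on $\mathscr G_k$. So the law of $Y$ is obtained by first drawing the grid
values and then inserting independent Gaussian bridges with variances at most
$c\dd$. By ({\bf F1}),
\begin{equation}\label{conc}
\E\|f(t,Y^{t_k})-\bar f(t)\|^2\le c\dd,\qquad
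\E\big|F(Y)-\E[F(Y)\,|\,\mathscr G_n]\big|^2\le c\dd .
\end{equation}
Since $\E\|Y^t-Y^{t_k}\|_\8^2\le c\dd$, we get $\E\|f(t,Y)-\bar f(t)\|^2\le c\dd$.
Doob's and Gronwall's inequalities now give
\begin{equation}\label{XY}
\E\|X-Y\|_\8^2\le c\dd .
\end{equation}

Resample the bridges of $Y$ by ({\bf F2}), using an independent Brownian motion
$B'$, and call the result $Y'$. Let $\beta'$ be the rescaled bridges of $B'$. By
({\bf A1}), $\bar\si(t)-\si(t_k,\hat Y)=O_*(\dd^{1/3})$ on the $k$th cell. Hence the
matrix $\Sigma(t)\Sigma(t_{k+1})^{-1}$ in ({\bf F2}) is uniformly within
$O_*(\dd^{1/3})$ of $\dd^{-1}(t-t_k)\Id$. Together with the
Burkholder--Davis--Gundy (BDG) inequality, this shows that the supremum of
$|Y'-Z(\hat Y,\beta')|$ over a cell is $O_*(\dd^{5/6})$. Consequently
\begin{equation}\label{YZ}
\E[F(Y)\,|\,\mathscr G_n]-\Eb F(Z(\hat Y,\beta))=O_*(\sqrt\dd).
\end{equation}
Finally, $\hat x\mapsto\Eb F(Z(\hat x,\beta))$ has Lipschitz constant at most
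$1+c\sqrt\dd\,\Eb\max_k\|\beta_k\|_\8\le c$. The lemma follows from
\eqref{conc}--\eqref{YZ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
By It\^o's formula,
$\sum_{j<k}\triangle_jX(\triangle_jX)^*=\int_0^{t_k}a(t,X,\theta_0)\d t+O_*(\sqrt\dd)$.
By ({\bf A1}), the integral equals $\dd\sum_{j<k}A_j(X,\theta_0)+O_*(\sqrt\dd)$.
Lemma \ref{rec}, applied to the entries of $A_j$, yields $\E\Psi_n(\theta_0)\le c\dd$.

Put $\Xi(t,\theta)=\int_0^t\{a(s,X,\theta)-a(s,X,\theta_0)\}\d s$. There is a random
$\kappa>0$ with $\|\Xi(\cdot,\theta)\|_{L^2[0,1]}\ge\kappa|\theta-\theta_0|$ on
$\bar\Theta$. Near $\theta_0$ this follows from the invertibility of $I$, and
elsewhere from compactness. Next,
$\Eb\|Z^\theta-Z^{\theta_0}\|_\8\le c\dd^{1/3}|\theta-\theta_0|$ and
$\Eb\|Z^{\theta_0}-X\|_\8\to0$. So ({\bf A3}) gives, almost surely and uniformly in $\theta$,
\[
\max_k\Big\|\dd\sum_{j<k}\{\bar a_j(\theta)-\bar a_j(\theta_0)\}-\Xi(t_k,\theta)\Big\|
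\le o(1)|\theta-\theta_0| .
\]
As $\Xi(\cdot,\theta)$ is $c|\theta-\theta_0|$-Lipschitz, the triangle inequality yields
\[
(\kappa-o(1))|\hat\theta_n-\theta_0|\le\Psi_n(\hat\theta_n)^{1/2}+\Psi_n(\theta_0)^{1/2}
\le2\Psi_n(\theta_0)^{1/2}=O_\P(\sqrt\dd).\qedhere
\]
\end{proof}

\section{The asymptotic expansion of the likelihood}\label{sec4}
From now on ({\bf B}) is in force. Write $\theta_h=\theta_0+h\sqrt\dd$,
$L_n(h)=\d P^n_{\theta_h}/\d P^n_{\theta_0}$, $Z=Z^{\theta_0}(\hat X,\beta)$ and
$\bar a_k=\bar a_k(\theta_0)$. The model is \emph{locally asymptotically
quadratic} (LAQ) if there are statistics $S_n',I_n'$ such that, under $\theta_0$,
\begin{equation}\label{laq}
\log L_n(h)=h^*S'_n-\tfrac12h^*I'_nh+o_\P(1),\qquad h\in\R^p .
\end{equation}
It is \emph{LAMN with the classical information} if, in addition, $(S_n',I_n')$
converges in law to $(I^{1/2}\mathcal N,I)$, where $\mathcal N$ is standard normal
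and independent of $I$.

We first normalise the increments. For $z\in\R^d$, let
\[
T_k[z]=\bar a_k^{-1/2}\,\partial a(t_k,\hat X)[\bar a_k^{1/2}z]\,\bar a_k^{-1/2},
\qquad T_k[z]_{ij}=:\sum_lT_{ijl}z_l,
\]
and define the quadratic map $q_k$ by
$q_k(z)_i=\frac14\sum_{j,l}(T_{ijl}+T_{ilj}-T_{jli})z_jz_l$. Since $T_{ijl}=T_{jil}$,
\begin{equation}\label{chr}
\nabla q_k(z)+\nabla q_k(z)^*=T_k[z].
\end{equation}
Fix a smooth function $\varphi$, equal to $1$ near $0$, with support so small
that $\|\nabla(\varphi q_k)\|\le\frac12$ for all $n$, $k$ and all data. Then
$\psi_k(z)=z-\varphi(z)q_k(z)$ is a diffeomorphism of $\R^d$. Set
\[
\eta_k=\dd^{-1/2}\big\{\psi_k(\bar a_k^{-1/2}\triangle_kX)-\dd g_k\big\},\qquad
g_k=\bar a_k^{-1/2}b(t_k,\hat X,\theta_0)-\tfrac12\sum_i\partial_{ii}q_k .
\]
For each $k$, the map from $(X(t_j))_{j\le k}$ to $(\eta_j)_{j<k}$ is a bijection
which does not involve $h$. We may thus regard $\eta=(\eta_k)$ as the data.

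The hidden part of the diffusion matrix and its sensitivity to $\theta$ are
\[
U_k=\dd^{-1/2}\big\{\bar a_k^{-1/2}A_k(Z,\theta_0)\bar a_k^{-1/2}-\Id\big\},\qquad
G_k^i=\bar a_k^{-1/2}\,\partial_{\theta_i}a(t_k,\hat X,\theta_0)\,\bar a_k^{-1/2}.
\]
Both are functions of $(\eta_j,\beta_j)_{j<k}$, and $G^i_k$ is bounded and free of
$\beta$. By ({\bf F1}), for all data,
\begin{equation}\label{sg}
\Eb U_k=0,\qquad\Eb\exp(\|U_k\|^2/c)\le2 .
\end{equation}
Let $\phi_C$ be the density of $N(0,C)$, and define
\begin{gather*}
\Lambda_k=U_k+\sum_ih_iG^i_k,\qquad C_k^h=\Id+\sqrt\dd\,\Lambda_k,\qquad
\ell_h=\prod_k\frac{\phi_{C_k^h}(\eta_k)}{\phi_{\Id}(\eta_k)},\qquad p_h=\Eb\ell_h,\\
S_n^i=\frac{\sqrt\dd}2\sum_k\<G^i_k,\eta_k\eta_k^*-\Id\>,\qquad
I_n^{ij}=\frac\dd2\sum_k\<G_k^i,G_k^j\>,\qquad
J_n^i=\frac\dd2\sum_k\<G^i_k,U_k\>.
\end{gather*}
For fixed $h$ and large $n$, the eigenvalues of $C^h_k$ lie in a fixed compact
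subset of $(0,\8)$. Note that $S_n$ and $I_n$ are statistics, whereas $J_n$
depends on $\beta$.

\begin{thm}\label{th2}
Let {\rm({\bf A1})--({\bf A3})} and {\rm({\bf B})} hold.
\begin{enumerate}
\item[\rm(i)] For each $h$, the laws $P^n_{\theta_h}$ and $P^n_{\theta_0}$ are
mutually contiguous. Under $\theta_0$ we have $L_n(h)=p_h/p_0+o_\P(1)$ and
\begin{equation}\label{main}
\log L_n(h)=h^*S_n-\frac12h^*I_nh+\log\frac{\Eb[\ell_0\,\e^{-h^*J_n}]}{\Eb\ell_0}+o_\P(1).
\end{equation}
\item[\rm(ii)] The model is LAMN with the classical information if and only if
$\Eb|J_n|^2\to0$ in probability under $\theta_0$.
\end{enumerate}
\end{thm}

By contiguity, the rate in Theorem \ref{th1} cannot be improved locally
uniformly. The proof needs four lemmas. The first concerns a single cell,
rescaled to $[0,1]$. It replaces the bridge by a nearby path which is almost
independent of the endpoint.

\begin{lem}\label{one}
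Let $W$ be an $(\mathscr H_u)$-Brownian motion, let $\chi$ be an
$\mathscr H_0$-measurable element of a Polish space, and let
$Y(u)=\int_0^u\gamma\,\d v+\int_0^u\vs\,\d W$ with progressive $\gamma,\vs$. Let
$\vs^0(u)$ be a function of $(u,\chi)$. Suppose that $\vs$ and $\vs^0$ are
symmetric with eigenvalues in a fixed compact subset of $(0,\8)$, and that
\begin{gather*}
\gamma=O_*(\dd^{5/6}),\qquad\|\vs-\Id\|+\|\vs^0-\Id\|=O_*(\dd^{1/3}),\\
\E\|\vs(u)-\E[\vs(u)\,|\,\mathscr H_v]\|^2\le c\dd(u-v),\qquad v\le u.
\end{gather*}
Put $\rho^2=\dd^{5/3}+\int_0^1\E\|\vs-\vs^0\|^2\d u$ and $C=\int_0^1(\vs^0)^2\d u$. Then
there is a path $\beta$ vanishing at both ends, which is a function of $(\chi,Y)$
and an independent uniform variable, such that
$\sup_u|Y(u)-uY(1)-\beta(u)|\le c\dd^{1/5}$ and
\[
\E\,d_H^2\big(\L(Y(1),\beta\,|\,\chi),\,N(0,C)\otimes\BB\big)\le c(\rho^2+\rho\sqrt\dd).
\]
\end{lem}

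\begin{proof}
{\bf Step 1: freezing.} Let $s_i=1-2^{-i}$, and let
$\vs^i(u)=\E[\vs(u)\,|\,\mathscr H_{s_i}]$ for $i\ge1$. For $i\ge0$, let $Y^i=Y$ on
$[0,s_i]$ and $\d Y^i=\vs^i\d W$ afterwards. Put $Y^\8=Y$. Given
$\mathscr H_{s_{i+1}}$, both $Y^i(1)$ and $Y^{i+1}(1)$ are Gaussian with
covariances of order $2^{-i}$. Let $\epsilon_i^2$ be the mean squared Hellinger
distance of these conditional laws. By ({\bf F3}) and Jensen's inequality,
\[
\epsilon_i^2\le c\,2^i\int_{s_i}^1\E\|\vs-\vs^i\|^2\d u+c\,2^{-i}\dd^{5/3}.
\]
Conditional expectation is an $L^2$ projection, so $\epsilon_i^2\le c2^i\rho^2$ for
$i\ge0$. The last hypothesis gives $\epsilon_i^2\le c2^{-i}\dd$ for $i\ge1$. Hence
\begin{equation}\label{eps}
\sum_{i\ge0}\epsilon_i\le c(\rho+\rho^{1/2}\dd^{1/4}).
\end{equation}

Let $W'$ be an independent Brownian motion. Define the path $\Phi_j(z)$ to be $W$
on $[0,s]$, where $s=s_j$, and for $u\ge s$ put
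\[
\Phi_j(z)(u)=W(s)+W'(u)-W'(s)+\frac{u-s}{1-s}\{z-W(s)-W'(1)+W'(s)\}.
\]
Let $P_{i,j}$ be the law of $(\chi,\Phi_j(Y^i(1)))$. For $j\le i+1$, the map $\Phi_j$
involves only $\mathscr H_{s_{i+1}}$ and $W'$. Therefore
\begin{equation}\label{hel}
d_H(P_{i+1,j},P_{i,j})\le\epsilon_i\quad(j\le i+1),\qquad
d_H(P_{\8,j},P_{j,j})\le\sum_{i\ge j}\epsilon_i .
\end{equation}
The second bound uses $Y^i(1)\to Y(1)$ in $L^2$ and lower semicontinuity.

{\bf Step 2: small moves.} For two laws of pairs $(\chi,w)$, write $P\sim P'$ if they
have a coupling with the same $\chi$, the same endpoint $w(1)$, and
$\|w-w'\|_\8=O_*(\dd^{1/3})$. Disintegrate such a coupling, and cancel every move
which changes $(\chi,w(1))$ or is larger than $\dd^{1/4}$. The cancelled moves
have probability at most $c\dd^4$. We obtain a Markov kernel which, for every
input, preserves $(\chi,w(1))$ and moves $w$ by at most $\dd^{1/4}$. It sends $P$ to
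within Hellinger distance $c\dd^2$ of $P'$.

We claim that $\L(\chi,Y^i)\sim P_{i,j}$ for $j\in\{i,i+1\}$. Given $\mathscr H_s$,
$s=s_j$, the process $Y^i$ has independent Gaussian increments on $[s,1]$.
Resample it there given its endpoint, using ({\bf F2}) and $W'$. This preserves
$Y^i(1)$ and the law of $(\chi,Y^i)$. The matrix in ({\bf F2}) differs from
$\frac{u-s}{1-s}\Id$ by at most
$\frac c{1-s}\int_s^1\|\vs^i-\Id\|\d v=O_*(\dd^{1/3})$. By the BDG inequality, the
resampled path is within $O_*(\dd^{1/3})$ of $\Phi_j(Y^i(1))$, uniformly in $i$.
This proves the claim. Moreover, for $j_0=\lceil\log_2n\rceil$ we have
$\|Y-\Phi_{j_0}(Y(1))\|_\8=O_*(\dd^{1/3})$, so $\L(\chi,Y)\sim P_{\8,j_0}$.

{\bf Step 3: composition.} Write $\approx$ for the comparisons in \eqref{hel}. We have
the chain
\[
\L(\chi,Y)\sim P_{\8,j_0}\approx P_{j_0,j_0},\qquad
P_{i+1,i+1}\approx P_{i,i+1}\sim\L(\chi,Y^i)\sim P_{i,i}\quad(i=j_0-1,\dots,0).
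\]
Apply its $2j_0+1$ kernels successively to $(\chi,Y)$. The resulting path $w$ has
$w(1)=Y(1)$ and $\|w-Y\|_\8\le c\dd^{1/5}$. Since kernels contract $d_H$,
\[
d_H(\L(\chi,w),P_{0,0})\le\sum_i\epsilon_i+cj_0\dd^2 .
\]
Under $P_{0,0}$ and given $\chi$, the endpoint has law $N(0,C)$ and $w(u)-uw(1)$ is
an independent Brownian bridge. Take $\beta(u)=w(u)-uw(1)$ and use \eqref{eps}.
\end{proof}

The next lemma is a form of a known inequality for Hellinger processes; cf.\
\cite[Section V.4]{JS}.

\begin{lem}\label{chain}
Let $P,P'$ be laws of sequences of length $n$ in a Polish space, with successive
conditional laws $P_k,P'_k$. If $\E_P\sum_kd_H^2(P_k,P_k')\le\epsilon^2\le1$, then
$d_{TV}(P,P')\le3\sqrt\epsilon$.
\end{lem}

\begin{proof}
Let $\tau$ be the first $k$ with $\sum_{j\le k}d_H^2(P_j,P'_j)>\epsilon$, or $n$ if there
is none. Then $P(\tau<n)\le\epsilon$. Let $P''$ use $P'_k$ for $k<\tau$ and $P_k$
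otherwise. The affinity of $P$ and $P''$ is the mean of
$\prod_{k<\tau}(1-\frac12d_H^2(P_k,P'_k))$ under the law whose kernels are the
normalised geometric means. So it is at least $1-\epsilon/2$, and
$d_{TV}(P,P'')\le\sqrt\epsilon$. Finally,
$d_{TV}(P'',P')\le P''(\tau<n)\le\epsilon+\sqrt\epsilon$.
\end{proof}

Let $\Q$ be the law under which the pairs $(\eta_k,\beta_k)$ are independent with
law $N(0,\Id)\otimes\BB$. Under $\ell_h\Q$, the conditional law of $(\eta_k,\beta_k)$
given the previous pairs is $N(0,C^h_k)\otimes\BB$.

\begin{lem}\label{cpl}
Fix $h$ and let $X$ solve \eqref{sde} with parameter $\theta_h$. On an extension of
the probability space there is $\beta^\circ=(\beta^\circ_k)$ such that
\begin{equation}\label{cp1}
\|X-Z(\hat X,\beta^\circ)\|_\8=O_*(\dd^{2/3}),\qquad
d_{TV}\big(\L(\eta,\beta^\circ),\ell_h\Q\big)\to0 .
\end{equation}
If $h=0$, then for uniformly bounded $\F_{t_k}$-measurable matrices $\Pi_k$,
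\begin{equation}\label{cp2}
\sqrt\dd\sum_k\<\Pi_k,\eta_k\eta_k^*-\dd^{-1}\triangle_kB(\triangle_kB)^*\>
=\dd\sum_k\<\Pi_k,U_k(\beta^\circ)\>+o_\P(1).
\end{equation}
\end{lem}

\begin{proof}
For $t=t_k+\dd u$, put $z=\bar a_k^{-1/2}(X(t)-X(t_k))=O_*(\sqrt\dd)$ and
\[
Y_k(u)=\dd^{-1/2}\{\psi_k(z)-\dd ug_k\},\qquad B_k(u)=\dd^{-1/2}(B(t)-B(t_k)).
\]
Then $Y_k(1)=\eta_k$. By ({\bf A1}), both of the matrices
\[
\tilde a=\bar a_k^{-1/2}a(t,X,\theta_h)\bar a_k^{-1/2},\qquad
\tilde a^0=\bar a_k^{-1/2}a(t,X^{t_k},\theta_h)\bar a_k^{-1/2}
\]
equal $\Id+O_*(\dd^{1/3})$. It\^o's formula and the choice of $g_k$ give
$\d Y_k=\gamma\,\d u+\Sigma\,\d B_k$, with
\[
\gamma=O_*(\dd^{5/6}),\qquad
\Sigma=\nabla\psi_k(z)\,\bar a_k^{-1/2}\si(t,X,\theta_h)=\Id+O_*(\dd^{1/3}).
\]
By ({\bf A3}), replacing $\theta_h$ by $\theta_0$ in the coefficient changes
$\tilde a-\tilde a^0$ by $o_*(\sqrt\dd)$. So ({\bf B}) and the continuity of
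$\partial a$ give $\tilde a=\tilde a^0+T_k[z]+r_k$, where
$\sum_k\int_0^1\E\|r_k\|^2\d u\to0$. Since $\nabla\psi_k=\Id-\nabla q_k+O(|z|^2)$, the
identity \eqref{chr} cancels the linear term:
\begin{equation}\label{canc}
\Sigma\Sigma^*=\nabla\psi_k\,\tilde a\,\nabla\psi_k^*=\tilde a^0+r_k+O_*(\dd^{5/6}).
\end{equation}

Apply Lemma \ref{one} with $\mathscr H_u=\F_{t_k+\dd u}$, $\chi=X^{t_k}$,
$\vs=(\Sigma\Sigma^*)^{1/2}$, $\d W=\vs^{-1}\Sigma\,\d B_k$ and $\vs^0=(\tilde a^0)^{1/2}$.
Its last hypothesis holds because, given $\F_{t_k}$, $\vs(u)$ is a Lipschitz
function of $X^t$, and $\E\|X^t-X^{t_k+\dd v}\|_\8^2\le c\dd(u-v)$. With independent
randomisations in different cells, we obtain paths $\beta^\circ_k$. By
\eqref{canc}, the corresponding numbers $\rho_k$ satisfy $\sum_k\rho_k^2\to0$.

On the $k$th cell, uniformly in $u$,
\[
X-\hat X=\sqrt\dd\,\bar a_k^{1/2}\{Y_k(u)-uY_k(1)\}+O_*(\dd)
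=\sqrt\dd\,\si(t_k,\hat X,\theta_0)\beta_k^\circ(u)+O_*(\dd^{7/10}).
\]
This proves the first part of \eqref{cp1}. Together with ({\bf A3}), it gives
\begin{equation}\label{CC}
\int_0^1\tilde a^0\d u=\bar a_k^{-1/2}A_k(X,\theta_h)\bar a_k^{-1/2}=C_k^h(\beta^\circ)+o_*(\sqrt\dd).
\end{equation}
Given $X^{t_k}$, the pair $(\eta_k,\beta_k^\circ)$ is independent of
$(\beta^\circ_j)_{j<k}$. Hence Lemma \ref{one}, \eqref{CC} and the convexity of $d_H^2$ yield
\[
\sum_k\E\,d_H^2\big(\L(\eta_k,\beta^\circ_k\,|\,(\eta_j,\beta^\circ_j)_{j<k}),\,N(0,C^h_k)\otimes\BB\big)
\le c\sum_k(\rho_k^2+\rho_k\sqrt\dd)+o(1).
\]
The right-hand side tends to $0$, since $\sqrt\dd\sum_k\rho_k\le(\sum_k\rho_k^2)^{1/2}$.
Lemma \ref{chain} completes the proof of \eqref{cp1}.

Let $h=0$. By It\^o's formula, $Y_k(1)Y_k(1)^*-B_k(1)B_k(1)^*$ is the sum of a
martingale increment of size $O_*(\dd^{1/3})$, a term $O_*(\dd^{5/6})$, and
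$\int_0^1(\Sigma\Sigma^*-\Id)\d u$. The first two contribute $O_\P(\dd^{1/3})$ to
\eqref{cp2}. By \eqref{canc} and \eqref{CC}, the third is $\sqrt\dd\,U_k(\beta^\circ)$ up
to errors whose second moments have sum $o(1)$. The Cauchy--Schwarz inequality
gives \eqref{cp2}.
\end{proof}

\begin{lem}\label{mom}
For each $h$ there is $q>1$ with $\limsup_n\E_\Q\ell_h^q<\8$. Under $\Q$,
\begin{equation}\label{ell}
\log\ell_h=\frac{\sqrt\dd}2\sum_k\<\Lambda_k,\eta_k\eta_k^*-\Id\>-\frac\dd4\sum_k\|\Lambda_k\|^2+o_\P(1),
\end{equation}
and $\log\ell_h$ is bounded in probability.
\end{lem}

\begin{proof}
If $C$ has eigenvalues $1+\mu_i$ in a fixed compact subset of $(0,\8)$, and
$0<\nu\le\nu_0$ with $\nu_0$ small, then
\[
\int(\phi_C/\phi_\Id)^{1+\nu}\phi_\Id=\prod_i(1+\mu_i)^{-\nu/2}(1-\nu\mu_i)^{-1/2}
\le\e^{c\nu\|C-\Id\|^2}.
\]
Let $\nu_k=\nu_0(1+K\dd)^{-k}$, let $\ell^{(k)}$ be the product of the first $k$
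factors of $\ell_h$, and put $m_k=\E_\Q(\ell^{(k)})^{1+\nu_k}\ge1$. Set
$w=(\nu_k-\nu_{k+1})/(1+\nu_k)=K\dd\nu_{k+1}/(1+\nu_k)$. By H\"older's inequality,
\[
m_{k+1}\le\E_\Q\big[(\ell^{(k)})^{1+\nu_{k+1}}\e^{c\nu_{k+1}\dd\|\Lambda_k\|^2}\big]
\le m_k^{1-w}\big(\E_\Q\e^{2c\|\Lambda_k\|^2/K}\big)^w .
\]
If $K$ is a large constant, the last expectation is bounded by \eqref{sg}. Thus
$m_{k+1}\le\e^{c\dd}m_k$, and $q=1+\nu_0\e^{-K}$ has the required property.

For $A=\sqrt\dd\,\Lambda_k$, Taylor's formula gives
\[
\log\frac{\phi_{\Id+A}(y)}{\phi_\Id(y)}=\frac12\<A-A^2,yy^*-\Id\>-\frac14\|A\|^2+O\big(\|A\|^3(1+|y|^2)\big).
\]
Under $\Q$, $\Lambda_k$ is predictable and $O_*(1)$. So the terms with $A^2$ form a
martingale of size $O_*(\sqrt\dd)$, and the remainders also sum to $O_*(\sqrt\dd)$.
Both sums in \eqref{ell} are bounded in $L^2$.
\end{proof}

By Lemma \ref{mom}, $\ell_h\Q$ and $\Q$ are mutually contiguous. By Lemma
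\ref{cpl}, convergence to zero in probability of a function of $(\eta,\beta)$
therefore has the same meaning in three settings: under $\Q$, under $\theta_0$
with $\beta=\beta^\circ$, and under $\theta_0$ with independent bridges. A diagonal
argument gives the same for iterated limits. We refer to this as contiguity.

\begin{proof}[Proof of Theorem \ref{th2}]
(i) By \eqref{cp1}, the law of $\eta$ under $\theta_h$ is at vanishing total
variation distance from the law with density $p_h$ relative to $\Q$. This gives
mutual contiguity and $L_n(h)=p_h/p_0+o_\P(1)$. Also $\log p_h$ is bounded in
probability, because $\E_\Q p_h=1$ and $\Q(p_h\le\epsilon)\le2\Q(\ell_h\le2\epsilon)$.

Put $E_n=\exp(h^*S_n-\frac12h^*I_nh)$. This is a function of the data, bounded in
probability. By \eqref{ell}, $\ell_h-E_n\ell_0\e^{-h^*J_n}\to0$ in $\Q$-probability.
By \eqref{sg}, all exponential moments of $J_n$ are bounded. So Lemma \ref{mom}
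shows that the difference is uniformly integrable on $\{E_n\le K\}$, for each
$K$. Integrating in $\beta$, we obtain $p_h=E_n\Eb[\ell_0\e^{-h^*J_n}]+o_\P(1)$, which
proves \eqref{main}.

(ii) Let $\mathcal K_n(h)$ be the logarithm on the right of \eqref{main}. Suppose
that $\Eb|J_n|^2\to0$. Then $J_n\to0$ in probability in all three settings, and
$\mathcal K_n(h)\to0$ by uniform integrability. By \eqref{cp2},
\[
S_n^i=\frac{\sqrt\dd}2\sum_k\<G_k^i,\dd^{-1}\triangle_kB(\triangle_kB)^*-\Id\>+o_\P(1).
\]
Since $I_n\to I$, the stable martingale central limit theorem
\cite[Theorem IX.7.28]{JS} shows that $(S_n,I_n)$ converges in law to
$(I^{1/2}\mathcal N,I)$.

Conversely, assume LAMN with the classical information. Let $(\ell_0',J_n')$ be
computed from an independent copy $\beta'$ of $\beta$. By \eqref{laq} and \eqref{main},
\[
h^*(I_n-I_n')h+o_\P(1)=\mathcal K_n(h)+\mathcal K_n(-h)
=\log\frac{\Eb\E_{\beta'}[\ell_0\ell_0'\cosh h^*(J_n-J_n')]}{p_0^2}\ge0 .
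\]
As $h^*I_nh$ and $h^*I_n'h$ have the same limit law, their difference must tend
to $0$ in probability. Hence $\Eb\E_{\beta'}[\ell_0\ell'_0|J_n-J'_n|^2]\to0$ in
probability. Since $1/\ell_0$ is bounded in $\Q$-probability, $J_n-J_n'\to0$ in
probability. By \eqref{sg}, it follows that
$2\Eb|J_n|^2=\Eb\E_{\beta'}|J_n-J_n'|^2\to0$ in probability.
\end{proof}

\section{The limit experiment for the running maximum}\label{sec5}
Let $d=1$ and $M(t)=\max_{s\le t}X(s)$, and consider
\begin{equation}\label{max}
\d X(t)=b(t,X,\theta)\d t+\sqrt{\alpha(X(t),M(t),\theta)}\,\d B(t).
\end{equation}
Here $b$ is any drift satisfying ({\bf A1}). The function $\alpha(x,m,\theta)$ is of
class $C^1$ on $\R^2\times\bar\Theta$, lies between two positive constants, and has
bounded derivatives. Then ({\bf A1})--({\bf A3}) hold. So does ({\bf B}), with
$\partial a=\partial_x\alpha$: the remainder is at most
$o_*(\sqrt\dd)+c\,\triangle_kM$, and
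\[
\sum_k\E(\triangle_kM)^2\le\E[\omega(X,\dd)(M(1)-x_0)]\to0 .
\]
Put $s(x,m)=\sqrt{\alpha(x,m,\theta_0)}$ and
\[
G(t)=\nabla_\theta\log\alpha(X(t),M(t),\theta_0),\qquad
\Gamma(t)=s(M(t),M(t))\,\partial_m\log\alpha(X(t),M(t),\theta_0).
\]

Let $R$ be a two-sided three-dimensional Bessel process with $R(0)=0$, and let $u$
be an independent uniform variable on $[0,1]$. Set
\begin{equation}\label{VH}
V=\min_{j\in\mathbb Z}R(j+u),\qquad\zeta_j=R(j+u)-V,\qquad
H([0,v])=\prod_{j\in\mathbb Z}\big(1-\e^{-2(v+\zeta_j)(v+\zeta_{j+1})}\big).
\end{equation}
By Lemma \ref{ip} below, $H$ is a random atomless law on $[0,\8)$, and it is the
conditional law of $V$ given $H$.

Let $X$ solve \eqref{max} with parameter $\theta_0$. Call the components $e$ of
$\{t\in(0,1):X(t)<M(t)\}$ excursions, and attach to them independent copies
$(V_e,H_e)$ of $(V,H)$. Let $B'$ be an independent Brownian motion. In the
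experiment $\mathcal E$, with parameter $h\in\R^p$, one observes $X$, the laws $(H_e)$
and the process $Y$ given by $Y(0)=0$ and
\begin{equation}\label{lim}
\d Y(t)=\Big\{h^*G(t)+\Gamma(t)\sum_eV_e{\bf1}_e(t)\Big\}\d t+\sqrt2\,\d B'(t),\qquad t\in[0,1].
\end{equation}
The variables $V_e$ are not observed. Here $I=\frac12\int_0^1GG^*\d t$. Put
\[
S=\frac12\int_0^1G\,\d Y,\qquad\kappa_e=\frac12\int_eG\,\Gamma\,\d t,\qquad J=\sum_e\kappa_eV_e .
\]
By the Cameron--Martin formula, the likelihood ratio of $\mathcal E$ is
\begin{equation}\label{L}
L(h)=\exp\big(h^*S-\tfrac12h^*Ih\big)\,\E_0\big[\e^{-h^*J}\,\big|\,X,(H_e),Y\big].
\end{equation}

\begin{thm}\label{th3}
For the model \eqref{max}, the following statements hold.
\begin{enumerate}
\item[\rm(i)] The experiments $(P^n_{\theta_h})_h$ converge weakly to $\mathcal E$.
That is, the finite-dimensional laws of $L_n$ under $\theta_0$ converge to those
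of $L$ under $h=0$.
\item[\rm(ii)] If $(\partial_m\alpha\,\nabla_\theta\alpha)(x,m,\theta_0)=0$ whenever
$m\ge x\vee x_0$, the model is LAMN with the classical information. Otherwise it
is not LAQ.
\item[\rm(iii)] Let $p=1$ and $\inf|\partial_\theta\alpha(\cdot,\cdot,\theta_0)|>0$. Let
$\mathscr A$ be generated by $X$, $(H_e)$ and $Y-I^{-1}S\int_0^\cdot G\,\d t$. Then
\begin{equation}\label{risk}
\sup_{F\subset\R\ \mathrm{finite}}\ \lim_{n\to\8}\ \inf_{\tilde\theta_n}\ \max_{h\in F}\
n\,\E_{\theta_h}(\tilde\theta_n-\theta_h)^2
=\E\Big[\frac1I\Big]+\E\Big[\frac{\mathrm{Var}(J\,|\,\mathscr A)}{I^2}\Big],
\end{equation}
where the infimum is over all estimators. The last term is strictly positive
unless $\partial_m\alpha(x,m,\theta_0)=0$ for all $m\ge x\vee x_0$.
\end{enumerate}
\end{thm}

The first term in \eqref{risk} is the classical bound. The estimators in
\eqref{risk} may depend on $\theta_0$ and $F$; we do not claim that the LSE attains
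this constant.

\begin{exa}
For $\d X(t)=\theta(2+\tanh M(t))\d B(t)$ with $\bar\Theta\subset(0,\8)$, we have
$G=2/\theta_0$ and $\Gamma=2\theta_0\cosh^{-2}M$. Let $M_e$ be the value of $M$ on $e$.
Given $X$ and $(H_e)$, the experiment $\mathcal E$ reduces to one observation for
each excursion, namely
\[
h+\frac{\theta_0^2}{\cosh^2M_e}\,V_e+\frac{\theta_0}{\sqrt{2|e|}}\,\mathcal N_e,
\]
with independent standard normal $\mathcal N_e$. The model is not LAQ, and its
local minimax risk is strictly larger than the classical value $\theta_0^2/2$.
\end{exa}

We quote the following result from \cite[Theorem 2 and Corollary 1]{IP}.

\begin{lem}\label{ip}
Let $W$ be a standard Brownian motion, let
$V^n=\sqrt n\,(\max_{[0,1]}W-\max_{k\le n}W(t_k))$, and let $H^n$ be the conditional
law of $V^n$ given $\hat W$. Then $(V^n,H^n)$ converges stably to the pair $(V,H)$
in \eqref{VH}, taken independent of $W$. Almost surely, $H$ is an atomless
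probability measure on $[0,\8)$.
\end{lem}

Passing to the limit in $\E[f(V^n)g(H^n)]=\E[H^n(f)g(H^n)]$ shows that $V$ has
conditional law $H$ given $H$.

We reduce \eqref{max} under $\theta_0$ to a Brownian motion. Put
$W=B+\int_0^\cdot(b/s-\frac12\partial_xs)\d t$ and $\bar W(t)=\max_{[0,t]}W$. By It\^o's
formula, the nonnegative process $\int_X^M\d x/s(x,M)$ has differential
$-\d W+\d M/s(M,M)$. Skorokhod's reflection lemma therefore gives
\begin{equation}\label{lam}
\bar W(t)=\int_{x_0}^{M(t)}\frac{\d m}{s(m,m)},\qquad
\bar W(t)-W(t)=\int_{X(t)}^{M(t)}\frac{\d x}{s(x,M(t))}.
\end{equation}
The process $W$ is a Brownian motion under an equivalent probability, and such a
change does not affect stable convergence. For fixed $t>0$, almost surely $X$ and
$W$ have the same unique maximiser $\tau(t)\in(0,t)$ on $[0,t]$.

For an integer $N$, put $k_l=\lfloor ln/N\rfloor$, and call $[t_{k_l},t_{k_{l+1}}]$ the
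$l$th block, $0\le l<N$. Define $(V^n_l,H^n_l)$ as in Lemma \ref{ip}, with both maxima
taken over this block. Put
$Q^n_l=\sqrt\dd\sum_{k_l\le k<k_{l+1}}(\dd^{-1}(\triangle_kW)^2-1)$.

\begin{lem}\label{joint}
The family $(V^n_l,H_l^n,Q^n_l)_{l<N}$ converges stably. The limit consists of $N$
copies of $(V,H)$ and $N$ centred normal variables with variance $2/N$, all
independent of each other and of $W$.
\end{lem}

\begin{proof}
We may assume that $W$ is a Brownian motion. By scaling, Lemma \ref{ip} and the
stable central limit theorem give the stable limits of $(V_l^n,H^n_l)$ and of
$Q^n_l$ separately. Variables belonging to different blocks are functions of
independent increments. So it suffices to prove joint convergence for $N=1$.

Divide $[0,1]$ into $N'$ blocks. If $\tau(1)\in(l/N',(l+1)/N')$, then $V^n=V^n_l$ for
large $n$ and $d_{TV}(H^n,H_l^n)\to0$. The pair $(V^n_l,H_l^n)$ and the sum
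$\sum_{l'\ne l}Q^n_{l'}$ belong to different blocks, so they converge jointly and
stably to independent limits. Finally,
$\limsup_n\E\max_l|Q^n_l|^4\le c/N'$. Sum over the possible values of $l$ and let
$N'\to\8$.
\end{proof}

Let $\bar V_e$ be the mean of $H_e$, and put
$U(t)=\Gamma(t)\sum_e(V_e-\bar V_e){\bf1}_e(t)$. Write $[k]=k_l$ for
$k_l\le k<k_{l+1}$. The next lemma identifies $U$ as the limit of the hidden memory.

\begin{lem}\label{mem}
Let $D_k=\sqrt n\,(\max_{[0,t_k]}Z-\max_{j\le k}X(t_j))$. Under $\theta_0$, almost surely,
\begin{gather}
\max_k\Eb\big|U_k-\partial_m\log\alpha(X(t_k),M(t_k),\theta_0)\,(D_k-\Eb D_k)\big|^2\to0,\label{tay}\\
\lim_{N\to\8}\limsup_{n\to\8}\ \dd\sum_k\big\{\Eb|U_k-U_{[k]}|^2+|G_k-G_{[k]}|^2\big\}=0.\label{step}
\end{gather}
For fixed $N$, the following convergences hold jointly and stably:
$(U_{k_l}(\beta^\circ))_l$ tends to $(U(l/N))_l$; the law of $(U_{k_l})_l$ under $\Eb$
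tends to the conditional law of $(U(l/N))_l$ given $X$ and $(H_e)$; and $(Q_l^n)_l$
tends to the increments of $\sqrt2B'$ over the intervals $[l/N,(l+1)/N]$.
\end{lem}

\begin{proof}
We have $A_k(Z,\theta_0)=\alpha(X(t_k),\max_{[0,t_k]}Z,\theta_0)$. By ({\bf F1}),
$D_k-\Eb D_k$ has uniformly Gaussian tails. Expanding $\alpha$ around
$\Eb\max_{[0,t_k]}Z$, which is uniformly close to $M(t_k)$, gives \eqref{tay}.

If $X<M$ on $[l/N,(l+1)/N]$, then with $\beta$-probability tending to one, $D_k$ is
constant on the $l$th block. By the tail bound, the centred variables then differ
by $o(1)$ in mean square. The set $\{X=M\}$ is closed and Lebesgue null, so the
proportion of other blocks vanishes as $N\to\8$. With \eqref{sg}, \eqref{tay} and
the continuity of the derivatives of $\alpha$, this proves \eqref{step}.

Fix $1\le l<N$. Put $\tau=\tau(l/N)$, $s_\tau=s(M(\tau),M(\tau))$ and
$\iota=\lfloor N\tau\rfloor$. For $j\le k_l$ set
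\[
w_j=\sqrt n\,(W(\tau)-W(t_j)),\qquad y_j=\sqrt n\,(X(\tau)-X(t_j)).
\]
By \eqref{lam}, $y_j/w_j$ lies between two positive constants and tends to $s_\tau$
as $t_j\to\tau$. For large $n$, $\min_jw_j=V^n_\iota$. Hence \eqref{cp1} gives
\begin{equation}\label{D0}
D_{k_l}(\beta^\circ)=\min_jy_j+o_\P(1)=s_\tau V^n_\iota+o_\P(1).
\end{equation}

Now take independent bridges $\beta$. Complete $\hat W$ as in \eqref{Z} with $\si=1$,
and let $V^n_i(\beta)$ be the variable $V^n_i$ computed from this path. Given $W$,
these variables are independent with laws $H_i^n$. We claim that
\begin{equation}\label{D1}
D_{k_l}(\beta)=s_\tau V^n_\iota(\beta)+o_\P(1).
\end{equation}
Under the Wiener measure, $w_j$ dominates the maximum of $\sqrt j\,|\mathcal N|$ and
$\sqrt{k_l-j}\,|\mathcal N'|$, with independent standard normal $\mathcal N,\mathcal N'$.
So for each $r>0$,
\[
\E\sum_j\e^{-rw_j}\le c_r\sum_j\{(1+j)(1+k_l-j)\}^{-1/2}\le c'_r .
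\]
Recall that $\min_jw_j$ is bounded in probability and that $\|\beta_j\|_\8$ has
Gaussian tails. A union bound shows that, with probability close to one for large
$K$, both completed paths attain their maxima over $[0,t_{k_l}]$ in cells with
$w_j\wedge w_{j+1}\le K$. The number of such cells is bounded in probability, and
they converge to $\tau$. On each of them,
\[
\sqrt n\,\{Z(t_j+\dd v)-X(\tau)\}=(s_\tau+o(1))\beta_j(v)-(s_\tau+o(1))\{(1-v)w_j+vw_{j+1}\}.
\]
Both terms are bounded in probability at either maximiser. This proves \eqref{D1}.

By ({\bf F1}), $D_{k_l}(\beta)$ and $V^n_\iota(\beta)$ have uniformly bounded
$\beta$-variances. So \eqref{D1} also holds for their $\beta$-means, and the mean of
$H^n_i$ converges jointly with $H^n_i$. Finally, two points $l/N$ have the same
index $\iota$ exactly when they lie in the same excursion. The last assertion
now follows from \eqref{tay}, \eqref{D0}, \eqref{D1} and Lemma \ref{joint}. Here the
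expansion \eqref{tay} is transferred to $\beta^\circ$ by contiguity, after replacing
$M(t_k)$ by the grid maximum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
(i) Let $\tilde Y=Y-\int_0^\cdot\Gamma\sum_e\bar V_e{\bf1}_e\,\d t$. This process is
observed in $\mathcal E$, and $\d\tilde Y=U\d t+\sqrt2\,\d B'$ when $h=0$. Put
$Y^n_l=\sqrt\dd\sum_{k_l\le k<k_{l+1}}(\eta_k^2-1)$. Since $W-B$ has a bounded
continuous adapted derivative, $B$ may be replaced by $W$ in \eqref{cp2}. Thus
\[
Y_l^n=Q^n_l+\dd\sum_{k_l\le k<k_{l+1}}U_k(\beta^\circ)+o_\P(1).
\]
Apply Lemma \ref{mem} with a multiple $N'$ of $N$, and let $N'\to\8$, using
\eqref{step} and contiguity. We find that $(Y^n_l)_l$ converges to the increments
of $\tilde Y$, stably and jointly with the $\beta$-law of $(U_{k_l})_l$. Define
\[
\lambda_n^N(h)=\sum_{l<N}\Big\{\frac12(U_{k_l}+h^*G_{k_l})Y_l^n-\frac1{4N}(U_{k_l}+h^*G_{k_l})^2\Big\}.
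\]
Under $\Q$, the variables $U_{[k]}$ and $G_{[k]}$ are predictable. By \eqref{ell},
\eqref{step}, contiguity and the martingale isometry,
$\log\ell_h-\lambda_n^N(h)\to0$ in probability as $n\to\8$ and then $N\to\8$. By Lemma
\ref{mom} and contiguity again,
\begin{equation}\label{tr}
p_h-\Eb\big[\e^{\lambda^N_n(h)}\wedge K\big]\to0
\end{equation}
in probability under $\theta_0$, as $n$, $N$ and $K$ tend to infinity in this order.

Let $U'$ be defined as $U$, with the $V_e$ redrawn independently from the $H_e$, and
let $\E'$ integrate over these draws. For fixed $N$ and $K$, the expectation in
\eqref{tr} is a continuous function of $(Y^n_l)$, $(G_{k_l})$ and the $\beta$-law of
$(U_{k_l})$. It therefore converges in law to the same expression built from
$\tilde Y$, $G(l/N)$, $U'(l/N)$ and $\E'$. As $N\to\8$, the step approximations of $G$
and $U'$ converge in $L^2(\d t\otimes\P)$, and they are independent of $B'$. Letting
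also $K\to\8$, we conclude that $p_h$ converges in law, jointly for finitely many
$h$, to
\[
p(h)=\E'\exp\Big\{\frac12\int_0^1(U'+h^*G)\,\d\tilde Y-\frac14\int_0^1(U'+h^*G)^2\d t\Big\}.
\]
This is the conditional density of $\tilde Y$ under $h$, given $X$ and $(H_e)$,
relative to the law of $\sqrt2B'$. It is positive and finite, and $p(h)/p(0)=L(h)$.
Theorem \ref{th2}(i) gives the assertion.

(ii) If $\partial_m\alpha\,\nabla_\theta\alpha$ vanishes on the stated set, then
$\Eb|J_n|^2\to0$ by \eqref{tay}, and Theorem \ref{th2}(ii) applies.

Otherwise its $i$th component, for some $i$, is nonzero at a point with
$m>x\vee x_0$. By \eqref{lam} and the full support of the Wiener measure, with
positive probability $(X,M)$ stays in a prescribed neighbourhood of $(x,m)$
throughout $[\epsilon,1]$. Since $G\Gamma$ is bounded, for small $\epsilon$ the last
excursion then has $\kappa_e^i\ne0$.

Suppose that the model were LAQ. By (i), $\log L$ would almost surely be a quadratic
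polynomial on rational $h$, and hence on all $h$. By \eqref{L}, the conditional law
of $J^i=\sum_e\kappa^i_eV_e$ given the observations would be normal or degenerate.
Given $X$ and $(H_e)$, the pairs formed by $V_e$ and the increments of $Y$ on $e$ are
independent. So the $V_e$ remain independent given the observations, and their
conditional laws are equivalent to the $H_e$. By Cram\'er's decomposition theorem,
each summand $\kappa_e^iV_e$ would be normal or degenerate. This is impossible when
$\kappa^i_e\ne0$, because $H_e$ is atomless and carried by $[0,\8)$.

(iii) On a finite set $F$, weak convergence of experiments is convergence in the
Le Cam distance \cite[Chapter 3]{LY}. Estimators of $h$ may be confined to the
convex hull of $F$, where the loss is bounded. Hence the minimax risks converge to
that of $\mathcal E$ restricted to $F$.

The observations in $\mathcal E$ are equivalent to $\mathscr A$ together with
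\[
S/I=h+J/I+I^{-1/2}\mathcal N,\qquad\mathcal N=(2I)^{-1/2}\int_0^1G\,\d B' .
\]
The variables generating $\mathscr A$ do not involve $h$. By Gaussian orthogonality,
$\mathcal N$ is standard normal and independent of $(\mathscr A,J)$. Given $\mathscr A$,
we thus have a location model with one observation, of variance
$I^{-1}+I^{-2}\mathrm{Var}(J\,|\,\mathscr A)$. The Pitman estimator
$(S-\E[J\,|\,\mathscr A])/I$ has constant risk, equal to the right-hand side of
\eqref{risk}. The Bayes risks for the uniform priors on $[-K,K]$ tend to this value
as $K\to\8$; this is the classical minimaxity argument \cite[Section 5.3]{LC},
applied conditionally on $\mathscr A$. Since $\mathcal E$ is continuous in $h$ for the
total variation distance, these priors can be approximated by finitely supported
ones. This proves \eqref{risk}.

Finally, by the Cameron--Martin theorem, the conditional law of $(V_e)$ given
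$\mathscr A$ is equivalent to $\bigotimes_eH_e$. So $\mathrm{Var}(J\,|\,\mathscr A)>0$
whenever some $\kappa_e\ne0$. We showed in (ii) that this has positive probability
unless $\partial_m\alpha$ vanishes on the stated set.
\end{proof}

\end{document}
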